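# A Computational Threshold for Chessboard Distributions at √d Cells per Axis, Assuming Lattice Problems Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to construct a $d$-dimensional chessboard copula with $n$ cells per axis that matches a target drawn uniformly from the correlation matrices such copulas can attain. For $2\le n\le d^{1/2-\epsilon}$, succeeding with constant probability is as hard as approximating worst-case lattice problems within polynomial factors. For $n\ge\sqrt d\,\log^4 d$, a randomized algorithm finds an exact match in expected time polynomial in $d$ and $n$, for all but a vanishing fraction of targets.

## 1 Introduction

A chessboard copula divides the unit cube into $n^d$ equal cells and is uniform within each cell. Ghosh and Henderson (2002, 2004) use these copulas to generate random vectors with prescribed marginals and rank correlations. The cell probabilities solve a linear program (LP), and once a sparse solution is known, sampling is fast. As they point out, the value of the method then rests on the time needed to find that solution. The LP has $n^d$ variables, so in high dimensions it cannot even be written down.

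Much is known about which targets can be matched. Every correlation matrix is a rank correlation matrix exactly when $d\le 9$ (Devroye and Letac 2015; Wang and Zhang 2026). The Gaussian copula misses most targets as $d$ grows (Ghosh and Henderson 2003). Yet Hansen (2026) proved that all but a vanishing fraction of correlation matrices are attained by vectors of fair signs. His proof weights exponentially many sign vectors and gives no efficient generator. For sign vectors the matching problem is NP-hard in the worst case (Pitowsky 1991), but this says nothing about a typical target.

We show that for typical targets the difficulty changes at $n=d^{1/2+o(1)}$, provided that worst-case lattice problems cannot be approximated within polynomial factors in randomized polynomial time. Below this size the LP almost always has a solution, but no efficient algorithm finds one, or even samples from one (Theorems 2 and 6). Above it, for $n$ polynomial in $d$, the LP can almost always be solved exactly in polynomial time (Theorem 3). Thus the larger LP is the easier one. Under the same assumption, the negative result extends to binary vectors, count vectors with a fixed common marginal of finite variance, and Kendall's tau (Corollary 11).

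The negative result builds on the worst-case to average-case reductions of Ajtai (1996) and Micciancio and Regev (2007). The closest work is that of Vafa and Vaikuntanathan (2025) and Bogdanov et al. (2025), on the hardness of finding an integer vector that a Gaussian matrix nearly annihilates. We borrow the device of lifting residues to Gaussian variables from the former. Planting in an extreme eigenspace appears in Bandeira, Kunisky and Wein (2020). The new step is to hide a whole lattice instance in the near-kernel of a uniformly distributed correlation matrix, although the unit diagonal destroys rotational invariance.

The positive result uses column generation, as Altschuler and Boix-Adserà (2023) do for structured transport problems. Columns come from a random walk based on stochastic localization (Eldan 2013; El Alaoui, Montanari and Sellke 2022). Its covariance is modeled on the adaptive TAP formula of Opper and Winther (2001). Davies et al. (2026) analyze a related walk for spin glasses.

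Section 2 sets up the problem and states the two main theorems. Section 3 treats coarse chessboards and Section 4 treats fine ones. Section 5 turns to other marginals and measures of dependence.

## 2 Chessboard Distributions and Random Targets

Label the cell $(j_1,\dots,j_d)$ by the integer vector $x$ with $x_i=2j_i-n-1$, and let $q(x)$ be its probability. Put $\sigma_n^2=(n^2-1)/3$. For a correlation matrix $R$, the *chessboard LP* asks for $q\ge0$ with

$$\sum_{x:\,x_i=2j-n-1}q(x)=\frac1n\quad\text{for all } i,j,\qquad \sum_x q(x)\,xx^T=\sigma_n^2R. \tag{1}$$

A solution is reported as a list of its positive entries. The resulting copula has correlation matrix $(1-n^{-2})R+n^{-2}I$. Hence the set $\Omega_n$ of matchable matrices in Ghosh and Henderson (2004) is an affine image of the set of $R$ for which (1) is solvable.

A *random target* is a matrix $R$ drawn uniformly, by volume, from all $d\times d$ correlation matrices. Equivalently, $R$ is a standard Wishart matrix with $N=d+1$ degrees of freedom, rescaled to have unit diagonal (Hansen 2026, Lemma 1). We write "w.h.p." for "with probability tending to one as $d\to\infty$."

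**Proposition 1** *For a random target, w.h.p. (1) is solvable for every $n\ge2$.*

**Proof:** By Theorem 6 of Hansen (2026), w.h.p. there is a vector $\xi$ of fair signs with $E\xi\xi^T=R$. Put $X^{(1)}=0$. Using a fresh copy of $\xi$, let $X^{(n+1)}$ equal $X^{(n)}+\xi$ with probability $n/(n+1)$, and $n\xi$ otherwise. By induction $X^{(n)}$ has the marginals in (1), and its covariance matrix is a multiple of $R$. □

So a random target corresponds to a uniform point of $\Omega_n$, up to $o(1)$ in total variation.

In the shortest independent vectors problem (SIVP) one is given a basis of a $k$-dimensional lattice. One must find $k$ linearly independent lattice vectors, the longest of which is as short as possible. A standard assumption in cryptography is that no randomized polynomial-time algorithm approximates SIVP within any polynomial factor.

**Theorem 2** *Fix $0<\epsilon<1/2$ and $c_0>0$. Let $n=n(d)$ be computable in polynomial time, with $2\le n\le d^{1/2-\epsilon}$. Suppose that for all large $d$ a randomized polynomial-time algorithm solves (1) for a random target with probability at least $c_0$. Then SIVP can be approximated within $k^{O(1/\epsilon)}$, on every $k$-dimensional lattice, in randomized polynomial time.*

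**Theorem 3** *There is a randomized algorithm with the following property. For all but an $o(1)$ fraction of targets $R$, and every $n\ge\sqrt d\,\log^4d$, it solves (1) exactly in expected time polynomial in $d$ and $n$. The solution has at most $nd+d(d-1)/2$ positive cells.*

Algorithms receive $R$ with its entries truncated to $d$ binary digits, and "exactly" refers to this rational matrix. The truncation is negligible in every estimate below. We describe numerical steps in real arithmetic. Those of Section 3 can be carried out to polynomially many digits in polynomial time. Those of Section 4 need only inverse-polynomial accuracy, and their output is checked in exact arithmetic.

Throughout, $d$ is large, $\ell=\log d$, and $C,c$ are positive absolute constants that may change from line to line. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms, $|\cdot|_4$ for the entrywise $4$-norm, and $\circ$ for the entrywise product.

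## 3 Coarse Chessboards

We encode a lattice instance in a $k\times d$ matrix $Y$, and construct a nearly uniform target $R$ for which $YRY^T$ is very small. Any integer vector with covariance proportional to $R$ is then nearly annihilated by $Y$. In this section $\ell^2\le k\le d^{1/8}$.

The first step produces a Wishart matrix with a prescribed near-kernel.

**Lemma 4** *Let $Z$ and $G$ be independent standard Gaussian matrices of sizes $k\times d$ and $d\times(N+k)$. Let $\Pi$ be the projection onto the row space of $Z$. From $\Pi$ and fresh randomness one can generate, in polynomial time, a matrix $L\succeq0$ such that*

$$W=(I-\Pi)GG^T(I-\Pi)+L$$

*is standard Wishart with $N$ degrees of freedom, $E\operatorname{tr}(\Pi L)\le Ck^3/d$, and $E\sum_iL_{ii}^2\le Ck^4/d$.*

**Proof:** Draw a standard Wishart matrix $W^0$ with $N$ degrees of freedom, and split it into blocks of sizes $d-k$ and $k$. Put $B=W^0_{21}(W^0_{11})^{-1}$ and $T=W^0_{22}-BW^0_{11}B^T$. Then $W^0=M^0+L^0$, where

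$$M^0=\begin{pmatrix}I\\B\end{pmatrix}W^0_{11}\begin{pmatrix}I\\B\end{pmatrix}^T,\qquad L^0=\begin{pmatrix}0&0\\0&T\end{pmatrix}.$$

By Gaussian regression, $T$ is standard Wishart with $k+1$ degrees of freedom and is independent of $(W^0_{11},B)$. Given $W^0_{11}$, the density of $B$ is a constant times $\det(W^0_{11})^{k/2}\exp(-\operatorname{tr}(BW^0_{11}B^T)/2)$.

Bayes' rule now shows that, given $(B,T)$, the matrix $W^0_{11}$ is Wishart with $N+k$ degrees of freedom and scale $(I+B^TB)^{-1}$. So $M^0$ is conditionally Wishart with $N+k$ degrees of freedom and scale $I-\Pi^0$. Here $\Pi^0$ is the projection onto $\ker M^0$, which is a function of $B$.

Taking expectations in the lower right block gives $NI=(N+k)(I-E\Pi^0_{22})+(k+1)I$. Hence

$$E\operatorname{tr}(\Pi^0L^0)=\frac{k(k+1)(2k+1)}{N+k}.$$

Draw $O$ uniformly from the orthogonal matrices with $O\Pi^0O^T=\Pi$, and put $L=OL^0O^T$. Since $\Pi$ is uniform, $O$ is Haar distributed and independent of $W^0$. Thus $OM^0O^T+L$ is standard Wishart. Given $(B,T,O)$, its first term has the law of $(I-\Pi)GG^T(I-\Pi)$, which proves the claim about $W$.

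Finally, $L_{ii}$ is at most $\|T\|$ times the sum of $k$ squared entries of a row of $O$. So $EL_{ii}^2\le Ck^4/d^2$. □

Rescaling $W$ to unit diagonal rescales the columns of $Z$, by amounts that depend on $Z$. We next show that this distortion can be inverted and that it barely changes the distribution.

**Proposition 5** *There is a randomized polynomial-time map from $a\in[0,1)^{k\times d}$ to pairs $(Y,R)$, with $\ell Y\equiv a \pmod 1$, that has the following properties when $a$ is uniform. The law of $R$ is within $o(1)$ in total variation of that of a random target, and w.h.p.*

$$\operatorname{tr}(YRY^T)\le \ell k^3/d,\qquad \|Y\|_F^2\le3kd. \tag{2}$$

**Proof:** Draw $G$ as in Lemma 4, and put $H=GG^T/N$ and $h_i=H_{ii}$. W.h.p. $\|H\|\le5$ and $1/2\le h_i\le2$ for all $i$. Fix such a $G$. For a $k\times d$ matrix $Z$ with columns $z_i$ and row projection $\Pi$, define

$$D_i(Z)^2=\big((I-\Pi)H(I-\Pi)\big)_{ii},\qquad w_i=D_i/\sqrt{h_i}-1,\qquad u_0(Z)=Z\operatorname{Diag}(w).$$

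*The distortion is small.* Suppose that $\max_i|z_i|\le3\sqrt k$ and that the least singular value of $Z$ satisfies $s_{\min}(Z)\ge\sqrt d/2$. Then $\Pi_{ii}\le36k/d$. Also $|D_i^2-h_i|\le2|\Pi e_i||\Pi He_i|+5\Pi_{ii}$ and $\|\Pi H\|_F^2\le25k$. It follows that $\sum_iw_i^2\le Ck^2/d$, and in particular $D_i\ge1/2$.

Put $Z^+=Z^T(ZZ^T)^{-1}$, so that $\|Z^+\|_F^2\le4k/d$. The derivative of $\Pi$ in a direction $\dot Z$ is $Z^+\dot Z(I-\Pi)$ plus its transpose. Therefore

$$|\nabla D_i^2|\le10\,|(Z^+)^Te_i|+2\,|(Z^+)^TH(I-\Pi)e_i|,$$

and so $\sum_i|\nabla w_i|^2\le Ck/d$. Regard $u_0$ as a map on $\mathbb R^{kd}$. Then

$$|u_0|^2\le 9k\sum_i w_i^2,\qquad \|\nabla u_0\|_F^2\le2k\sum_iw_i^2+18k\sum_i|\nabla w_i|^2,$$

and both quantities are at most $Ck^3/d$.

To obtain a globally defined map, let $u=\chi u_0$, where

$$\chi(Z)=\min\big\{1,\ (3\sqrt k-\max_i|z_i|)_+,\ (s_{\min}(Z)-\sqrt d/2)_+\big\}.$$

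The function $\chi$ is 1-Lipschitz. So $u$ is Lipschitz, and $|u|,\|\nabla u\|_F\le\eta:=Ck^{3/2}/\sqrt d$ almost everywhere. Since $\eta\to0$, the map $\mathrm{id}+u$ is a bijection, and fixed-point iteration computes its inverse at a geometric rate.

Let $Z$ be standard Gaussian. By change of variables and Gaussian integration by parts, the relative entropy of $Z+u(Z)$ with respect to $Z$ is

$$E\big[\tfrac12|u|^2+\operatorname{tr}\nabla u-\log\det(I+\nabla u)\big]\le2\eta^2. \tag{3}$$

*The map.* Draw each $\ell Y_{ji}$ independently from the normal law with mean $0$ and variance $\ell^2h_i$, conditioned to lie in $a_{ji}+\mathbb Z$. Set

$$Z=(\mathrm{id}+u)^{-1}\big(Y\operatorname{Diag}(h)^{-1/2}\big).$$

Build $W$ from $Z$ and $G$ as in Lemma 4, and let $R$ be its correlation matrix. Whenever $\chi(Z)=1$ we have $Y=ZD$, where $D=\operatorname{Diag}(D_i(Z))$.

By Poisson summation, each of these normal laws, reduced modulo 1, has density within $Ce^{-\pi^2\ell^2}$ of 1. Hence, given $G$, the matrix $Y\operatorname{Diag}(h)^{-1/2}$ is within $o(1)$ of standard Gaussian in total variation. By (3) and Pinsker's inequality, so is $Z$. We may therefore finish the proof assuming that $Z$ is exactly Gaussian and independent of $G$, and that $Y=ZD$.

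Now $R$ is exactly uniform. W.h.p. $\chi(Z)=1$, $\|Z\|\le2\sqrt d$, $\|R\|\le5$ and $\|Y\|_F^2\le 3kd$. Let $\tilde D$ be diagonal with $\tilde D_i^2=W_{ii}/N=D_i^2+L_{ii}/N$. Since $Z\tilde DR\tilde DZ^T=ZLZ^T/N$,

$$\|YR^{1/2}\|_F\le\|Z\|\sqrt{\operatorname{tr}(\Pi L)/N}+\|Z\|\,\|\tilde D-D\|_F\,\|R\|^{1/2}.$$

By Lemma 4, the two terms are $O(k^{3/2}/\sqrt d)$ and $O(k^2/d)$ in probability. This gives (2). □

In the short integer solution problem $\mathrm{SIS}(k,m,p,\beta)$ one is given a uniform matrix in $\mathbb Z_p^{k\times m}$. One must find a nonzero integer vector of length at most $\beta$ in its kernel modulo $p$. The next result requires much less than a solution of (1).

**Theorem 6** *Let $\ell^2\le k\le d^{1/8}$ and $\sigma\le\sqrt d/k^4$, and let $p\in[d^2,2d^2]$ be prime. Suppose that, for a fraction $c_0$ of targets $R$, a randomized algorithm outputs $X\in\mathbb Z^d$ with*

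$$P(X\ne0)\ge1/\ell,\qquad EXX^T\preceq\sigma^2(R+d^{-2}I). \tag{4}$$

*Then $\mathrm{SIS}(k,d+k,p,p/k)$ can be solved with probability $c_0-o(1)$, using $d$ calls to the algorithm and further time polynomial in $d$.*

**Proof:** W.h.p. the last $k$ columns of the instance are invertible modulo $p$. Multiplying by their inverse brings the instance to the form $[A\mid I]$, with $A$ uniform on $\{0,\dots,p-1\}^{k\times d}$. Draw $U$ uniformly from $[0,1)^{k\times d}$, and apply Proposition 5 to $a=(A+U)/p$.

With probability $c_0-o(1)$, both (2) and (4) hold. In that case, conditionally on $(Y,R)$,

$$E|YX|^2\le2\ell k^{-5},\qquad E|X|^2\le2d^2k^{-8}.$$

By Markov's inequality, with probability at least $1/(2\ell)$ a call returns $X\neq0$ with $|\ell YX|\le3k^{-3/2}$ and $|X|\le d/k$. So w.h.p. one of the $d$ calls does so.

For such an $X$, the vector $y=(p\ell Y-U)X$ is integral and congruent to $AX$ modulo $p$. It satisfies $|y|\le3pk^{-3/2}+d^{3/2}$. Thus $(X,-y)$ is a nonzero kernel vector of length at most $p/k$. □

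**Proof of Theorem 2:** Run the assumed algorithm. If it returns a solution of (1), draw a cell $X$ from that solution. Otherwise put $X=0$. For a fraction at least $c_0/2$ of targets, the algorithm succeeds with probability at least $c_0/2$, and then (4) holds with $\sigma=n$. Given $k$, take $d=\lceil k^{4/\epsilon}\rceil$. Theorem 6 then solves SIS in time polynomial in $k$, with probability bounded away from zero.

We now use Proposition 5.7 of Gentry, Peikert and Vaikuntanathan (2008). It states that if $m,\beta$ are polynomial in $k$, and $p\ge\beta\,\omega(\sqrt{k\log k})$ is prime, then solving SIS with non-negligible probability is as hard as approximating worst-case SIVP within $\beta\,\tilde O(\sqrt k)$. Here $p=\beta k$ and $\beta=k^{O(1/\epsilon)}$. □

## 4 Constructing a Fine Chessboard Copula

We prove Theorem 3 by showing that, for any dual vector of (1), a cell with nonpositive reduced cost can be found quickly. We begin with the properties of $R$ that are needed.

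Put $K=\exp(\ell^{3/4})$. It exceeds every fixed power of $\ell$, while $K^C=d^{o(1)}$. Write $\langle\cdot\rangle$ for an average over the $d$ coordinates. For a positive vector $v$, let $V=\operatorname{Diag}(v)$ and

$$\gamma=\langle v\rangle^{-1/2},\quad \Lambda=V^{-1}-\gamma I,\quad \rho=1-\tfrac12\gamma^3\langle v^2\rangle,\quad P_0=R^{-1}+\Lambda,\quad \Sigma_0=P_0^{-1}. \tag{5}$$

Call $v$ *admissible* if $1/K\le v_i\le2$ for all $i$ and $\Lambda\succeq-0.23I$. In that case $\gamma v_i\le1.46$, so $0.27\le\rho\le1$.

**Lemma 7** *A random target satisfies the following conditions w.h.p.*

(R1) *$\|R\|\le4.1$, and $(R^{-1})_{jj}\le d\ell^3$ for all $j$. In particular $R\succeq d^{-3}I$.*

(R2) *Every principal submatrix $R_S$ with $|S|\le d/\ell^2$ satisfies $\|R_S-I\|\le C\sqrt{|S|\ell/d}$.*

(R3) *For every admissible $v$, $\ |\Sigma_0-V|_4+|\rho\Sigma_0^2-V^2|_4\le K^C$.*

**Proof:** Let $G$ be $d\times N$ with independent centered normal entries of variance $1/N$ and rows $g_i$. Put $W=GG^T$. Then $R=\bar G\bar G^T$, where $\bar G$ has rows $g_i/|g_i|$.

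The singular values of any $s$ given rows of $G$ lie within $\sqrt{s/N}+t$ of 1, except with probability $2e^{-Nt^2/2}$ (Davidson and Szarek 2001). Taking $t=2\sqrt{s\ell/N}$ and a union bound gives (R2), and also $\|\bar G-G\|_F\le C\sqrt\ell$. The case $s=d$, with $t$ a small constant, gives $\|W\|,\|R\|\le4.1$.

Each $(W^{-1})_{jj}$ has the law of $N/\chi^2_2$. W.h.p. none of these $\chi^2_2$ variables is below $d^{-2}$, and above that level the reciprocal has mean $O(\ell)$. Hence $\operatorname{tr}W^{-1}\le d^2\ell^{3/2}$ w.h.p. The eigenvectors of $W$ are Haar distributed, so w.h.p. all their squared entries are $O(\ell/d)$. This proves (R1).

For (R3), let $\Lambda$ be any diagonal matrix with entries in $[-0.23,2K]$. On the convex set $\{\|G\|^2\le4.1\}$ put

$$S=(I+G^T\Lambda G)^{-1},\qquad \Sigma=GSG^T=(W^{-1}+\Lambda)^{-1}.$$

Then $\|S\|\le18$, and in the Frobenius norm both $\Sigma$ and $\Sigma^2$ are $K^C$-Lipschitz in $(G,\Lambda)$. Extend them to all $G$ by projecting onto the convex set.

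By Gaussian concentration, every entry fluctuates on the scale $K^C/\sqrt d$. Hence $E|\Sigma-E\Sigma|_4\le K^C$. The norm $|\Sigma-E\Sigma|_4$ is itself Lipschitz, so it exceeds its mean by $t$ with probability at most $\exp(-dt^2/K^C)$. The same holds for $\Sigma^2$. A grid of matrices $\Lambda$ with spacing $1/d$ has $e^{O(d\ell)}$ points. So w.h.p., simultaneously for all $\Lambda$,

$$|\Sigma-E\Sigma|_4+|\Sigma^2-E\Sigma^2|_4\le K^C.$$

Replacing $G$ by $\bar G$ costs a further $K^C$. The two expectations are diagonal, by symmetry under sign changes of rows. It remains to find their diagonals.

Let $\Theta(\tau)=\tau-\langle(1+\Lambda_i\tau)^{-1}\rangle$. On $[0,1.6]$ we have $\Theta'\ge1-0.23/0.632^2>0.4$, and $\Theta(0)<0<\Theta(1.6)$. Let $\tau$ be the root in this interval. By the Marchenko–Pastur law, w.h.p.

$$\hat\tau:=\frac{\operatorname{tr}S}N\le\frac{\operatorname{tr}(I-0.23\,G^TG)^{-1}}N=\frac{1-\sqrt{0.08}}{0.46}+o(1)<1.6.$$

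Define $S_i$ like $S$, with row $i$ deleted, and put $y_i=g_i^TS_ig_i$. Then $\Sigma_{ii}=y_i/(1+\Lambda_iy_i)$. Since $S-S_i$ has rank at most one, the Hanson–Wright inequality gives $y_i=\hat\tau+O(\ell/\sqrt d)$ for all $i$, w.h.p. The identity $N=\operatorname{tr}S+\sum_i\Lambda_i\Sigma_{ii}$ then yields $|\Theta(\hat\tau)|\le K^C/\sqrt d$. Because $\Sigma_{ii}$ is concentrated,

$$E\Sigma_{ii}=\frac{\tau}{1+\Lambda_i\tau}+O(K^C/\sqrt d). \tag{6}$$

When $\Lambda$ comes from an admissible $v$, the root is $\tau=1/\gamma$ and the main term of (6) is $v_i$. Implicit differentiation shows that, along $\Lambda+\lambda I$, this main term has derivative $-v_i^2/\rho$ at $\lambda=0$ and second derivative $O(K^C)$. The derivative of $\Sigma$ is $-\Sigma^2$, and its second derivative is bounded. A difference quotient with $\lambda=d^{-1/4}$ now gives $\rho E(\Sigma^2)_{ii}=v_i^2+O(K^Cd^{-1/4})$. This proves (R3). □

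For the rest of this section $R$ is a fixed matrix satisfying (R1)–(R3).

Call a density $f$ *nearly flat* if it is even, is supported on $[-a,a]$ with $\ell^{-30}\le a\le\sqrt3$, and satisfies $\max f/\min f\le1+C/\ell$ there. For $t\ge0$ and $|\mu|<a$, let $\nu_{t,\mu}$ be the density proportional to $f(x)e^{hx-tx^2/2}$, with $h$ chosen to make its mean $\mu$. Let $v(t,\mu)$ be its variance, and put $b(t)=\max(1+2t/5,\,t)$.

**Lemma 8** *For a nearly flat density, $1/v\ge(1-C/\ell)\,b(t)$, and*

$$\partial_tv+\tfrac12v^2\partial_\mu^2v=-v^2,\qquad|\partial_\mu v|\le C\sqrt v,\qquad|\partial_\mu^2v|\le C.$$

*For bounded $\phi$, the function $u=\int\phi\,\nu_{t,\mu}$ satisfies $\partial_tu+\frac12v^2\partial^2_\mu u=0$ and $|\partial_\mu^2u|\le C\|\phi\|_\infty/v$.*

**Proof:** First let $f$ be constant. Take independent $X,X'$ with density $\nu_{t,\mu}$, and put $X_\pm=(X\pm X')/2$. Then $v=2EX_-^2$. Given $X_+$, the variable $X_-$ has density proportional to $e^{-tx^2}$ on $|x|\le a-|X_+|$. Its conditional second moment is at most $1/(2t)$ and decreases in $|X_+|$. The parameter $h$ reweights $|X_+|$ by the increasing function $\cosh(2h|X_+|)$. So $v\le1/t$, and $v$ is largest at $h=0$.

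At $h=0$ we have $\partial_t(1/v)=(\text{kurtosis}-1)/2\ge2/5$, since a symmetric unimodal law has kurtosis at least $9/5$. Also $v(0,0)\le1$. Thus $1/v\ge b$. Log-concavity bounds the standardized third and fourth moments. Passing to a nearly flat $f$ changes the variance by a factor $1+O(1/\ell)$ and preserves the moment bounds.

Write $y=x-\mu$ and $\kappa=\int y^3\nu$. Differentiation gives

$$\partial_\mu\nu=\frac yv\,\nu,\qquad v^2\partial_\mu^2\nu=\Big(y^2-v-\frac{\kappa y}v\Big)\nu=-2\,\partial_t\nu.$$

Integrating against $\phi$, and against $x^2$, gives the remaining claims. □

The next result supplies a random vector with nearly correct marginals and a sharp upper bound on its covariance. The bound holds in the semidefinite order, which is essential because $R$ is nearly singular.

**Proposition 9** *Let $f_1,\dots,f_d$ be efficiently computable nearly flat densities whose variances average $1+o(1)$. Let $\Lambda(0)$ be given by (5) for these variances. In polynomial time one can generate $\mu\in\mathbb R^d$, with each $\mu_j$ in the support of $f_j$, such that*

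$$E\mu\mu^T\preceq(R^{-1}+\Lambda(0))^{-1}+d^{-10}I. \tag{7}$$

*Moreover, there are $\varepsilon_j\ge0$ with $\sum_j\varepsilon_j\le K^Cd^{3/4}$ such that, for all bounded Lipschitz $\phi$,*

$$\Big|E\phi(\mu_j)-\int\phi f_j\Big|\le\varepsilon_j\|\phi\|_\infty+2\ell^{-30}\operatorname{Lip}(\phi). \tag{8}$$

**Proof:** *The walk.* The state is $(t,\mu,F)$, where $F\succeq0$ is a matrix, and it starts at $(0,0,0)$. At each state let $v_i=v_i(t,\mu_i)$ be the variance associated with $f_i$. Use the notation (5), and put

$$P=P_0+F,\qquad\Sigma=P^{-1},\qquad\Gamma=\rho\Sigma^2.$$

One step adds $\delta$ to $t$, $\sqrt\delta\,\zeta$ to $\mu$, and $\delta\dot F$ to $F$. Here $\zeta=\sqrt\rho\,\Sigma\xi$ for a fresh vector $\xi$ of independent fair signs, and $\dot F\succeq0$ is defined below.

Let $g(t)=\exp\int_0^t ds/(2b(s))$. The walk stops at time $T=\ell^{60}$. It stops earlier if $\gamma>1.0005\,g(t)$ or $\min_iv_i<1/K$. Its output is the final $\mu$.

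The function $1.0005g-0.9999b$ is largest at $t=5/3$, where $g=(5/3)^{5/4}$, and its value there is below $0.229$. So $v$ is admissible until the walk stops, and $P_0\succeq\Lambda+I/4.1\succeq0.01I$. Since also $g\le C\sqrt b$, before stopping we have

$$v_i\le C/b,\qquad\gamma\le C\sqrt b,\qquad P\succeq P_0\succeq cV^{-1}. \tag{9}$$

For a smooth function $u$ of the state, let

$$\mathcal Lu=\partial_tu+\operatorname{tr}(\dot F\,\nabla_Fu)+\tfrac12\operatorname{tr}(\Gamma\,\nabla_\mu^2u).$$

Near any state reached before stopping, the functions used below have derivatives of order up to three bounded by $d^C$. Also $\mu_i$ is at distance at least $v_i/4$ from the ends of its interval. Hence the conditional mean increment of $u$ is $\delta\mathcal Lu+O(d^C\delta^{3/2})$. Take $\delta$ to be a small enough inverse polynomial in $d$, dividing $T$, that these remainders total at most $d^{-10}$. We omit them from now on.

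*Drifts.* For a matrix $A$ write $\hat A=V^{-1/2}AV^{-1/2}$. Put

$$r_i=|\hat\Gamma_{ii}-v_i|,\qquad\omega_i=\partial_\mu v_i/\sqrt{v_i},\qquad Q_{ij}=\omega_i\omega_j\hat\Gamma_{ij}.$$

By (9), $\|\hat\Sigma\|,\|\hat\Sigma_0\|\le C$. Since $\hat\Gamma=\rho\hat\Sigma V\hat\Sigma$, the quantities $\|\hat\Gamma\|$, $\|Q\|$ and $r_i$ are $O(1/b)$. Lemma 8 gives

$$\mathcal Lv_i=-v_i^2+O(v_ir_i),\qquad v_i\mathcal L(1/v_i)=v_i+Q_{ii}+O(r_i).$$

The variable $\nabla_\mu\gamma\cdot\zeta=-\frac12\gamma^3\langle\omega_i\sqrt{v_i}\,\zeta_i\rangle$ has variance $O(1/d)$. So $\mathcal L\gamma=1-\rho+O(\sqrt b\,\langle r\rangle+1/d)$, and

$$v_i\mathcal L\Lambda_i=\rho v_i+Q_{ii}+O(r_i+\langle r\rangle+1/d)=O(1/b). \tag{10}$$

Let $Q'$ be the covariance matrix of the vector with entries

$$v_i\,\nabla_\mu\Lambda_i\cdot\zeta=-\omega_i\zeta_i/\sqrt{v_i}-v_i\,\nabla_\mu\gamma\cdot\zeta.$$

The first term has covariance matrix $Q$. The second is $v$ times a scalar of variance $O(1/d)$. Hence $\|Q'-Q\|_1\le C/b$.

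*The covariance bound.* Expanding $P^{-1}$ to second order gives

$$\mathcal L(\mu\mu^T+\Sigma)=\Sigma\big(V^{-1/2}MV^{-1/2}-\dot F\big)\Sigma,\qquad M=\rho V-V\mathcal L\Lambda+\hat\Sigma\circ Q'.$$

We define $\dot F=V^{-1/2}M_+V^{-1/2}$, where $M_+$ is the positive semidefinite part of $M$. The drift above is then negative semidefinite, which proves (7).

*The correction $F$ is small.* Put $z=\operatorname{tr}(\hat\Sigma_0-\hat\Sigma)=\|\hat\Sigma_0-\hat\Sigma\|_1$. Define $\Gamma_0,Q_0$ like $\Gamma,Q$, with $\Sigma_0$ in place of $\Sigma$. Then $\|\hat\Gamma-\hat\Gamma_0\|_1$ and $\|Q-Q_0\|_1$ are at most $Cz/b$. By (R3), $|\hat\Sigma_0-I|_4$ and $|\hat\Gamma_0-V|_4$ are at most $K^C$. Hölder's inequality gives

$$\sum_ir_i\le Cz/b+K^Cd^{3/4}. \tag{11}$$

By (10), $M$ is the sum of a diagonal matrix with entries $O(r_i+\langle r\rangle+1/d)$ and

$$\hat\Sigma\circ(Q'-Q)+(\hat\Sigma-\hat\Sigma_0)\circ Q+(\hat\Sigma_0-I)\circ(Q-Q_0)+(\hat\Sigma_0-I)\circ Q_0.$$

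We bound the first three terms using $\|A\circ B\|_1\le\|A\|\,\|B\|_1$. In the fourth term, the diagonal has nuclear norm at most $K^Cd^{3/4}$. Its off-diagonal part has Frobenius norm at most $K^C$ by Cauchy–Schwarz, and so has nuclear norm at most $K^C\sqrt d$. Therefore $\|M\|_1\le Cz/b+K^Cd^{3/4}$.

Let $\Phi=\log\det P-\log\det P_0\ge0$. By (9) and the inequality $1-x\le-\log x$,

$$z\le C\operatorname{tr}(I-P_0\Sigma)\le C\Phi.$$

Moreover,

$$\mathcal L\Phi=\operatorname{tr}(\hat\Sigma M_+)+\operatorname{tr}\big((\hat\Sigma-\hat\Sigma_0)V\mathcal L\Lambda\big)+\tfrac12\operatorname{tr}\big([(\hat\Sigma_0-\hat\Sigma)\circ(\hat\Sigma_0+\hat\Sigma)]\,Q'\big)\le\frac{C\Phi}b+K^Cd^{3/4}.$$

Initially $\Phi=0$, and $\int_0^Tdt/b=O(\log\ell)$. Gronwall's inequality gives $E\Phi\le K^Cd^{3/4}$ throughout. By (11), summing over the steps taken,

$$E\sum_{\text{steps}}\delta\sum_ir_i\le K^Cd^{3/4}. \tag{12}$$

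*Early stopping is rare.* The process $\log v_i$ starts above $-C\log\ell$. Its total drift and total conditional variance are $O(\log\ell)$, and its steps are at most $1/d$. By Freedman's inequality, the probability that it reaches $-\ell^{3/4}$ is smaller than any power of $1/d$. Next,

$$\mathcal L\log\gamma\le\frac{1+C/\ell}{2b}+C\langle r\rangle+\frac Cd.$$

The process $\log\gamma$ starts at $o(1)$, and its martingale part has total variance $O(T/d)$. By (12) and the inequalities of Markov and Doob, the walk stops early with probability at most $K^Cd^{-1/4}$.

Finally, apply Lemma 8 to $u=\int\phi\,\nu_{t,\mu_j}$. It starts at $\int\phi f_j$ and satisfies $|\mathcal Lu|\le C\|\phi\|_\infty r_j$. At time $T$ it is within $\sqrt{v_j}\operatorname{Lip}(\phi)\le2\ell^{-30}\operatorname{Lip}(\phi)$ of $\phi(\mu_j)$. Together with (12) and the bound on early stopping, this proves (8). □

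We can now produce columns. Let $\mathcal X=\{(2j-n-1)/\sigma_n:1\le j\le n\}$ be the standardized grid. Its convex hull $J$ lies between $(1-1/n)[-\sqrt3,\sqrt3]$ and $[-\sqrt3,\sqrt3]$.

**Proposition 10** *Let $n\ge\sqrt d\,\ell^4$. Given a symmetric matrix $A$, and even functions $\psi_j$ on $\mathcal X$ with averages $\beta_j$, one can find in expected polynomial time a point $x\in\mathcal X^d$ with*

$$\Psi(x):=x^TAx+\sum_j\psi_j(x_j)\le\operatorname{tr}(AR)+\sum_j\beta_j. \tag{13}$$

**Proof:** Write $\alpha=\operatorname{tr}(AR)$ and $\beta=\sum_j\beta_j$. The problem is unchanged if we move diagonal terms between $A$ and the $\psi_j$, or add constants to the $\psi_j$.

If $A$ is diagonal, we may thus take $A=0$ and $R^*=R$. Otherwise, minimize $\operatorname{tr}(AR^*)$ over correlation matrices $R^*$ by semidefinite programming, to within a duality gap of $d^{-4}\max_{i\ne j}|A_{ij}|$. Shift the diagonal of $A$ by the dual solution. Since $R\succeq d^{-3}I$, in both cases we may assume that

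$$A\succeq0,\qquad\operatorname{tr}(AR^*)\le\alpha/2,\qquad\min\psi_j=0.$$

Extend each $\psi_j$ to $J$ by linear interpolation. We mix three random vectors. The first lowers the quadratic term, the second lowers the $\psi_j$, and the third supplies the remaining mass.

*First component.* This is a centered normal vector with covariance $\ell^{-2}R^*$, and it has weight $\theta=\ell^{-2}$. Its mean quadratic cost is at most $\ell^{-2}\alpha/2$. Let $\varphi$ be its marginal density.

*Second component.* This has weight $\theta'=\ell^{-5}$. Split the coordinates into $L=\lceil\ell^3\rceil$ nearly equal blocks. For each block $S$, let $\xi_j$, $j\in S$, be zeros of $\psi_j$ with independent random signs, and put $y^S=R_{\cdot S}R_S^{-1}\xi$.

By (R2), $|R_{jS}R_S^{-1}|\le C/\ell$ for $j\notin S$. Also $E(y^S)^TAy^S\le6\alpha$. By the inequalities of Hoeffding and Markov, a bounded expected number of trials yields signs with $(y^S)^TAy^S\le24\alpha$ and $|y^S_j|\le1$ for all $j\notin S$. Fix these signs.

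The second component picks a block $S$ and a sign uniformly. It returns $\pm y^S$ plus a centered normal vector with covariance $\ell^{-2}(R-R_{\cdot S}R_S^{-1}R_{S\cdot})$. Its mean quadratic cost is at most $25\alpha$. With probability $1/L$ the chosen block contains $j$, and then coordinate $j$ is a zero of $\psi_j$. The rest of the $j$th marginal has an explicit even density $\varphi_j$ of mass $1-1/L$. Both $\varphi$ and $\varphi_j$ are bounded by $\ell$ and are $\ell^2$-Lipschitz.

*Third component.* This has weight $1-\theta-\theta'$. Let $f_0=1/(2\sqrt3)$, and let $f_j$ be the probability density on $[-\sqrt3,\sqrt3]$ proportional to $f_0-\theta\varphi-\theta'\varphi_j$. It is nearly flat, and it is $C$-Lipschitz on its support. Its variance is $s^2+O(\theta')$, where $s^2=(1-\ell^{-4})/(1-\theta)\ge1$. Its normalizing constant is at least $1-\theta-\theta'+\theta'/L$, so

$$(1-\theta-\theta')f_j\le(1-\theta'/L)(f_0-\theta\varphi-\theta'\varphi_j). \tag{14}$$

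The errors in (8) are small only on average. We therefore treat separately the set $H$ of the $\lceil d^{7/8}\rceil$ coordinates with the largest $\beta_j$. Apply Proposition 9 with the density $sf_j(s\,\cdot)$ for $j\notin H$, and the uniform density on $[-\ell^{-30},\ell^{-30}]$ for $j\in H$. Independently draw $\eta_j\sim f_j$ for $j\in H$, and a centered normal vector $Z$ with covariance $R$. Put

$$X^0=s\mu+R_{\cdot H}R_H^{-1}\eta.$$

The third component is $(1-\ell^{-9})X^0+\ell^{-10}Z$.

Here $\Lambda(0)\succeq-C\theta'I+\ell^{60}I_H$, where $I_H$ is the coordinate projection onto $H$. By (7), (R1) and the Woodbury identity,

$$E\mu\mu^T\preceq(1+C\theta')\big(R-R_{\cdot H}(R_H+\ell^{-60}I)^{-1}R_{H\cdot}\big)+d^{-7}R.$$

By (R2), $\|R_H-I\|=o(\theta')$. Also $R_{\cdot H}R_{H\cdot}\preceq4.1R$. Adding the covariance of the other terms shows that the third component has mean quadratic cost at most $(s^2+C\theta')\alpha$.

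For $j\in H$ we have $X_j^0=\eta_j+O(\ell^{-30})$. For $j\notin H$, the difference $X^0_j-s\mu_j$ is subgaussian with variance parameter $O(\ell d^{-1/8})$. The density of $\ell^{-10}Z_j$ is bounded by $\ell^{10}$ and is $\ell^{20}$-Lipschitz. We use its rescaled translates as test functions in (8), and note that $f_j(y)\le f_j(x)+C|y-x|$ for $x\in J$ and all real $y$. It follows that on $J$ the $j$th marginal density of the third component is at most

$$f_j+C\ell^{-9}+\ell^{10}\varepsilon_j\mathbf 1\{j\notin H\}. \tag{15}$$

*The mixture.* Let $X$ be drawn from the mixture. Subgaussian tail bounds give $P(X\notin J^d)\le1/d$. Adding the three quadratic costs gives

$$EX^TAX\le(1-\tfrac12\ell^{-4}+C\ell^{-5})\alpha.$$

By (14) and (15), apart from atoms at zeros of $\psi_j$, the law of $X_j$ has density at most $(1-\frac12\ell^{-8})f_0+\ell^{10}\varepsilon_j\mathbf 1\{j\notin H\}$ on $J$. We have $\int_J\psi_jf_0\le(1+n^{-2})\beta_j$, and

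$$\sum_{j\notin H}\beta_j\varepsilon_j\le\beta d^{-7/8}K^Cd^{3/4}.$$

Hence $E\big[\sum_j\psi_j(X_j);\,X\in J^d\big]\le(1-\frac13\ell^{-8})\beta$.

*Rounding.* We use the Gram–Schmidt walk of Bansal et al. (2018). Given vectors $w_j$ of length at most 1 and a point $y^0\in[-1,1]^d$, it generates $y\in\{\pm1\}^d$ in polynomial time such that $\sum_j(y_j-y_j^0)w_j$ is centered and subgaussian with variance parameter 40.

If $X\in J^d$, apply this walk to the grid box containing $X$, with $w_j=R^{-1/2}e_j/\sqrt{d\ell^3}$. These vectors have length at most 1 by (R1), and they are linearly independent. We obtain a corner $x$ of the box with $E[x\mid X]=X$ and

$$\operatorname{Cov}(x\mid X)\preceq\frac{Cd\ell^3}{n^2}R\preceq C\ell^{-5}R.$$

This is the step that needs $n$ to exceed $\sqrt d$.

Rounding preserves the mean of each $\psi_j$. Therefore $E[\Psi(x);\,X\in J^d]\le(1-\frac13\ell^{-8})(\alpha+\beta)$. Since $\Psi\ge0$, Markov's inequality shows that a trial satisfies (13) with probability at least $\ell^{-8}/4$. We repeat until one does. □

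**Proof of Theorem 3:** Suppose that $R$ satisfies (R1)–(R3). Consider the linear inequalities

$$\Psi(x)\ge\operatorname{tr}(AR)+\sum_j\beta_j+1,\qquad x\in\mathcal X^d,$$

in the unknowns $A$ and $\psi_j$, with each $\psi_j$ even. Their coefficients are rational and of polynomial size. Proposition 10 finds a violated inequality for every candidate. So the ellipsoid method produces, in expected polynomial time, a polynomial number of these inequalities that are already inconsistent (Grötschel, Lovász and Schrijver 1988, Chapter 6).

By Farkas' lemma, some distribution on the corresponding points has second-moment matrix $R$ and gives each $|x_j|$ its correct law. Adding a global random sign gives a solution of (1). We therefore solve (1) restricted to these points and their negatives. A basic solution has at most $nd+d(d-1)/2$ positive cells. □

To summarize, for a random target in high dimension the chessboard LP

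- is solvable w.h.p. for every $n\ge2$;
- is as hard as worst-case lattice approximation when $n\le d^{1/2-\epsilon}$; and
- can w.h.p. be solved in expected time polynomial in $d$ and $n$ when $n\ge\sqrt d\,\log^4d$.

## 5 Other Marginals and Measures of Dependence

Theorem 6 uses only integrality and an upper bound on second moments. It therefore applies to generators of any design.

**Corollary 11** *Assume that SIVP cannot be approximated within any polynomial factor in randomized polynomial time, and fix $c_0>0$. Then no randomized polynomial-time algorithm can, for all large $d$ and a fraction $c_0$ of targets $R$, generate either of the following.*

1. *A vector whose marginals all equal a fixed nondegenerate integer-valued law of finite variance, and whose product-moment correlations are within $d^{-3}$ of those in $R$.*
2. *A vector with continuous marginals whose Kendall's tau matrix is entrywise within $d^{-3}$ of $R$.*

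**Proof:** Take two independent outputs $X'$ and $X''$. Put $X=X'-X''$ in the first case, and $X_i=\operatorname{sign}(X_i'-X_i'')$ in the second. Then (4) holds with $\sigma$ constant, and the proof of Theorem 2 applies. □

For fair binary marginals and for Kendall's tau, the required distribution exists w.h.p. (Hansen 2026). Proposition 1 gives the same conclusion for uniform marginals on consecutive integers. In these cases the obstacle is purely computational. For other count marginals we make no claim about existence.

Spearman's coefficient behaves differently. Take $n=d^2$. The matrices $(1-n^{-2})R+n^{-2}I$ then make up a fraction $(1-n^{-2})^{d(d-1)/2}\to1$ of all correlation matrices, and Theorem 3 matches almost all of them in polynomial time. So, under the lattice assumption, a typical large correlation matrix can be simulated efficiently when read as a Spearman matrix, but not when read as a Kendall matrix.

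These results are asymptotic. The algorithm of Section 4 has a running time of high degree, and its analysis needs very large $d$. It locates the threshold but is not a practical generator as it stands.
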